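# Adaptive Information Maximization with Varying Query Sets: A Threshold for Active Learning of Independent Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

The information that an active learner gathers with $k$ queries is not adaptive submodular, and the maximum entropy criterion has no constant-factor guarantee for it in general. We study this objective in multi-label learning with binary labels that are independent of one another, each with arbitrary dependence across examples. The sets of available queries are i.i.d. and have average size at most $m$. We prove that the maximum entropy criterion gathers at least $(1-1/e)(\mathrm{OPT}-\frac k2\log_2 m)$ bits, where $\mathrm{OPT}$ is the value of the best adaptive policy. It also gathers at least $\frac14m^{-1/R}\,\mathrm{OPT}$ bits, where $R=\mathrm{OPT}/k$.

We show that the exponent is essentially optimal. For integer $R=o(\log m)$, under a mild computability condition, no polynomial-time policy achieves the ratio $m^{-(1-\varepsilon)/R}$ on all instances with $\mathrm{OPT}\ge(1-\varepsilon)Rk$, unless W[1] has randomized fixed-parameter algorithms. Thus constant-factor approximation begins at $\Theta(\log m)$ bits per query.

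## 1. Introduction

A natural goal in active learning is to collect as much information as possible with a fixed budget. When all queries are chosen in advance, the objective is submodular and the greedy algorithm achieves the optimal ratio $1-1/e$ (Krause and Guestrin, 2005). When queries may depend on earlier answers, the standard tool is adaptive submodularity (Golovin and Krause, 2011), which requires that no observation ever makes a query more valuable. Information fails this requirement, since one answer can reveal where the informative queries are. Cuong et al. (2014) showed that the maximum entropy criterion can fall short of the best policy by an arbitrary factor.

Fern et al. (2017) meet this difficulty in crowd-sourced multi-label learning. In their model a query asks one expert for several labels of one example, and the available queries change at random. Their experiments use an independent classifier for each label. Their stated goal is information, but because entropy is not adaptive submodular they optimize the Gibbs error of Cuong et al. (2013). The Gibbs error is at most 1, and two fair bits already bring it above $1-1/e$. Approximating it therefore says little when each query carries many bits. This leaves a basic question. How much of the optimal information can an efficient multi-label learner obtain?

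Our main contribution is to answer this question for independent labels. The answer depends on the number $m$ of choices per round and on the *rate* $R=\mathrm{OPT}/k$. Throughout, $\log$ has base 2.

| Rate | Ratio of maximum entropy (Theorem 11) | Limit on polynomial-time policies |
|---|---|---|
| $R=\omega(\log m)$ | $1-1/e-o(1)$ | $1-1/e+\varepsilon$ is hard (Proposition 18) |
| $R=\Theta(\log m)$ | a positive constant | best constant left open |
| integer $R=o(\log m)$ | $\frac14m^{-1/R}$ | $m^{-(1-\varepsilon)/R}$ is hard at rate $(1-\varepsilon)R$ (Theorem 16) |

The key idea is that an observation can raise the entropy of one label, but is exponentially unlikely to raise the entropies of many independent labels together. More precisely, if $H_t$ is the posterior entropy of a fixed query after $t$ rounds, then $4^{H_t}$ is a supermartingale under every policy. A similar argument covers utilities whose marginal benefits decrease only in expectation, including the mutual information about the parameters of noisy classifiers. It also shows that at high rates, feedback improves the optimum by a factor of at most $e/(e-1)+o(1)$.

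There are two closely related lines of work. The first gives guarantees for greedy policies. Chen et al. (2015) compare greedy information gain with the adaptive optimum, but lose a factor logarithmic in the number of hypotheses. With independent classifiers this factor grows linearly in the number of labels. Fujii and Sakaue (2019) give bounds in terms of an adaptive submodularity ratio, which must be bounded separately for each problem. The multi-label guarantee of Vasisht et al. (2014) is non-adaptive. Our bounds are against the adaptive optimum and depend on neither the number of labels nor the number of hypotheses.

The second line gives negative results. The example of Cuong et al. (2014), as presented by Fern et al. (2017), has one item that points to an informative target, and it defeats one particular criterion. Jiang et al. (2017) use a small secret that locates a large treasure to prove hardness of active search. Our construction borrows this pattern. The additional difficulty is that attempts to find the secret themselves earn information, so they must be made uninformative as well as unsuccessful.

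## 2. Submodularity in Expectation with Varying Query Sets

In this section we introduce a general framework, bound what a policy can gain by choosing among $m$ queries, and derive guarantees for greedy policies.

### 2.1. The Setting

Let $E$ be a finite set of items. A random *realization* $\phi$ with a known distribution assigns each item one of finitely many states. A *query* is a set of items, and asking it reveals their states. We write $Q$ for the set of all queries.

A *partial realization* $\psi$ lists some items and their states, and we consider only those of positive probability. We write $\psi+q$ for the random partial realization $\psi\cup\phi|_q$.

**Assumption 1** The items are partitioned into *blocks* $E_1,\dots,E_L$, and the restrictions of $\phi$ to the blocks are mutually independent.

Let $\psi_j$ be the part of $\psi$ in block $j$. Conditioning on $\psi$ constrains each block separately, so the blocks remain independent given $\psi$.

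In round $t$ a policy sees a nonempty set $C_t\subseteq Q$ of available queries and asks one of them. We fix a budget $k$ and a number $m>1$, which we call the *breadth*.

**Assumption 2** One of the following holds.

- **(V)** *Varying query sets.* The sets $C_t$ are i.i.d., independent of $\phi$, and $\mathbb E|C_t|\le m$.
- **(F)** *Fixed pool.* Every $C_t$ equals $Q$, and $k\le|Q|\le mk$.

A fixed pool also satisfies (V) with $m=|Q|$, but (F) gives it a smaller breadth.

**Definition 1** *A* separable utility *is a function $F(\psi)=\sum_jF_j(\psi_j)$ with $F_j(\emptyset)=0$. Its expected value after $l$ rounds of a policy $\pi$ is $F_{avg}(\pi,l)$. We write $\mathrm{OPT}=\max_\pi F_{avg}(\pi,k)$.*

The optimal policy may use the distribution of $C_t$, which our greedy policies do not need. The proofs in Sections 2 and 3 remain valid if the optimal policy sees $C_1,\dots,C_k$ in advance.

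**Definition 2** *Let $\Delta_j(q|\psi)=\mathbb E[F_j((\psi+q)_j)-F_j(\psi_j)\mid\psi]$ and $\Delta(q|\psi)=\sum_j\Delta_j(q|\psi)$. The utility is* submodular in expectation with unit gains *if for all $j$, all $\psi$ and all $q,q'\in Q$,*

$$0\le\Delta_j(q|\psi)\le1,\qquad \mathbb E[\Delta_j(q|\psi+q')\mid\psi]\le\Delta_j(q|\psi).\tag{1}$$

By Assumption 1, $\Delta_j(q|\psi)$ depends on $\psi$ only through $\psi_j$. Adaptive submodularity would require the second inequality for every answer to $q'$, whereas we require it only on average. For the rest of this section, Assumptions 1 and 2 and Equation 1 are in force.

**Definition 3** *For $\alpha\ge1$, an* $\alpha$-approximate greedy policy *asks a query $q\in C_t$ whose score $\Delta(q|\psi)$ is at least $1/\alpha$ times the largest score in $C_t$. A* blind *greedy policy uses the score $\mathbb E[\Delta(q\mid\phi|_S)]$ instead, where $S$ is the set of items queried so far.*

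A blind policy never looks at the answers.

### 2.2. The Value of Choosing Among Queries

Equation 1 controls a fixed query. A policy, however, can select whichever query has become most valuable. We control this selection through exponential moments.

**Definition 4** *For $\lambda>0$ and $A\ge1$, a* $(\lambda,A)$-potential *is a function $M(q|\psi)$ such that for all $\psi,q,q'$,*

$$\mathbb E[M(q|\psi+q')\mid\psi]\le M(q|\psi),\qquad e^{\lambda\Delta(q|\psi)}\le M(q|\psi)\le e^{A\lambda\Delta(q|\psi)}.\tag{2}$$

**Lemma 5** *For every $\lambda>0$, the function $M(q|\psi)=\prod_j\big(1+(e^\lambda-1)\Delta_j(q|\psi)\big)$ is a $(\lambda,A)$-potential with $A=(e^\lambda-1)/\lambda$. Moreover, for every fixed $S\subseteq E$,*

$$\mathbb E[M(q\mid\phi|_S)]\le\exp\big(A\lambda\,\mathbb E[\Delta(q\mid\phi|_S)]\big).\tag{3}$$

**Proof** Given $\psi$, the factors of $M(q|\psi+q')$ depend on different blocks and are therefore independent. By Equation 1, the mean of each is at most the corresponding factor of $M(q|\psi)$. This proves the first part of Equation 2. The second part follows from
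$$e^{\lambda z}\le1+(e^\lambda-1)z\le e^{A\lambda z}\qquad(0\le z\le1).$$
Finally, independence gives $\mathbb E[M(q\mid\phi|_S)]=\prod_j\big(1+(e^\lambda-1)\mathbb E[\Delta_j(q\mid\phi|_S)]\big)$, which implies Equation 3. ■

The next lemma combines a potential with the standard device of bounding a maximum by a sum of exponentials.

**Lemma 6** *Let $M$ be a $(\lambda,A)$-potential. Let $\chi_0$ be either a fixed partial realization, with $\phi$ drawn from its posterior, or $\phi|_S$ for a fixed set $S$. Suppose that numbers $x(q)$ satisfy $\mathbb E[M(q|\chi_0)]\le e^{A\lambda x(q)}$ for all $q$. Run any $k$-round policy on $\phi$, with fresh available sets and without showing it $\chi_0$, and let $\psi^*$ be its observations. Then*

$$\mathbb E[F(\chi_0\cup\psi^*)-F(\chi_0)]\le k\Big(A\,\mathbb E_C\max_{q\in C}x(q)+\frac{\ln m}\lambda\Big).$$

**Proof** Condition on the policy's random bits and its available sets $C_1,\dots,C_k$. Let $q_t$ be its query in round $t$, and let $\chi_t=\chi_{t-1}+q_t$. Given $\chi_0$ and the first $t-1$ answers, $q_t$ is determined and $\phi$ has the posterior distribution given $\chi_{t-1}$. Hence the expected gain is $\sum_t\delta_t$, where $\delta_t=\mathbb E[\Delta(q_t|\chi_{t-1})]$. For the same reason, $M(q|\chi_t)$ is a supermartingale in $t$ for every fixed $q$.

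In case (V), Jensen's inequality and Equation 2 give

$$e^{\lambda\delta_t}\le\mathbb E[M(q_t|\chi_{t-1})]\le\sum_{q\in C_t}\mathbb E[M(q|\chi_{t-1})]\le|C_t|\exp\Big(A\lambda\max_{q\in C_t}x(q)\Big).$$

We take logarithms, sum over $t$ and remove the conditioning. Since $\mathbb E\ln|C_t|\le\ln m$, the claim follows.

In case (F), we may assume that the $k$ queries are distinct. Skipping repetitions and padding the end of the run with unused queries cannot lower the expected gain. Let $\tau_q=t-1$ if $q=q_t$, and let $\tau_q=k$ if $q$ is never asked. This is a stopping time, because $q_t$ is determined at time $t-1$. By Jensen's inequality and optional stopping,

$$\exp\Big(\frac\lambda k\sum_t\delta_t\Big)\le\frac1k\sum_t\mathbb E[M(q_t|\chi_{t-1})]\le\frac1k\sum_{q\in Q}\mathbb E[M(q|\chi_{\tau_q})]\le m\exp\Big(A\lambda\max_{q\in Q}x(q)\Big).$$

Taking logarithms completes the proof. ■

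### 2.3. Guarantees for Greedy Policies

We now apply the policy concatenation argument of Golovin and Krause (2011).

**Lemma 7** *If a $(\lambda,A)$-potential exists, then every $\alpha$-approximate greedy policy $\pi$ satisfies, for all $l$,*

$$F_{avg}(\pi,l)\ge\big(1-e^{-l/(\alpha Ak)}\big)\Big(\mathrm{OPT}-\frac{k\ln m}\lambda\Big).\tag{4}$$

*If the potential satisfies Equation 3, the same holds for blind greedy policies.*

**Proof** Let $\psi^t$ be the observations of $\pi$ after $t$ rounds, and let $G_t=\mathbb E[F(\psi^t)]$. Let $\psi^*$ be the observations of an optimal policy run on the same realization with independent available sets. We can produce $\psi^*\cup\psi^t$ by running the optimal policy first and $\pi$ second. Every query has a nonnegative expected gain, so $\mathrm{OPT}\le\mathbb E[F(\psi^t\cup\psi^*)]$.

For a greedy policy, condition on its first $t$ rounds and apply Lemma 6 with $\chi_0=\psi^t$ and $x(q)=\Delta(q|\psi^t)$. For a blind policy, the queried set $S$ is independent of $\phi$. We then condition on $S$ and use $x(q)=\mathbb E[\Delta(q\mid\phi|_S)]$, as Equation 3 permits.

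In either case, the conditional expected gain in round $t+1$ is at least $\mathbb E_C\max_{q\in C}x(q)/\alpha$. Writing $U=\mathrm{OPT}-(k\ln m)/\lambda$, we obtain

$$U-G_t\le\alpha Ak\,(G_{t+1}-G_t).$$

Thus $U-G_l\le(1-1/(\alpha Ak))^lU$, which proves the claim when $U\ge0$. When $U<0$, it follows from $G_l\ge0$. ■

We now state the main theorem of this section.

**Theorem 8** *Under Assumptions 1 and 2, let $F$ be separable and submodular in expectation with unit gains, and let $R=\mathrm{OPT}/k>0$. With $\alpha=1$, both the greedy policy and the blind greedy policy satisfy*

$$F_{avg}(\pi,k)\ge\max\Big\{\Big(1-\frac1e\Big)\Big(1-\sqrt{\frac{2\ln m}R}\Big),\ \frac14m^{-1/R}\Big\}\,\mathrm{OPT}.$$

**Proof** By Lemmas 5 and 7, for every $\lambda>0$ the ratio is at least
$$(1-e^{-z})\Big(1-\frac{\ln m}{\lambda R}\Big),\qquad z=\frac\lambda{e^\lambda-1}.$$

For the first bound take $\lambda=\sqrt{(2\ln m)/R}$. We may assume $\lambda<1$, since the bound is trivial otherwise. We have $1-\lambda/2\le z\le1$, and concavity gives $1-e^{-z}\ge(1-1/e)z$. The ratio is therefore at least $(1-1/e)(1-\lambda/2)^2\ge(1-1/e)(1-\lambda)$.

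For the second bound take $\lambda=1+(\ln m)/R$, so that the second factor equals $1/\lambda$. Now $z\le1/(e-1)<0.6$, and so $1-e^{-z}\ge z-z^2/2\ge0.7z$. The ratio is at least $0.7e^{-\lambda}\ge\frac14m^{-1/R}$. ■

Since the blind policy ignores all answers, we also obtain a bound on the value of feedback.

**Corollary 9** *Under the assumptions of Theorem 8, if $R/\log m\to\infty$, then $\mathrm{OPT}$ is at most $e/(e-1)+o(1)$ times the value of the best policy that ignores the answers.*

## 3. Application: Active Multi-Label Learning with Varying Experts

We now turn to the application of Fern et al. (2017). An item is a pair $(x,j)$ of an example and a label, and its state is 0 or 1. A query $(x,\mathbf y)$ asks an expert for the labels $j\in\mathbf y$ of the example $x$. Block $E_j$ consists of all items with label $j$, so a query contains at most one item of each block.

Assumption 1 holds when the labels have independent classifiers and independent noise. It places no restriction on the prior of any one classifier.

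### 3.1. Maximum Entropy Criterion

Let $F_j(\psi_j)=-\log\Pr[\psi_j]$. Once the available sets and the policy's random bits are fixed, a transcript with observations $\psi$ has probability $\Pr[\psi]=\prod_j\Pr[\psi_j]$. Hence $F_{avg}(\pi,l)$ is the conditional entropy of the transcript, which equals its mutual information with $\phi$. This is the policy entropy of Cuong et al. (2013), and we denote it by $I(\pi,l)$.

Let $H$ be the binary entropy function, and let $p_\psi(x,j)=\Pr[\phi(x,j)=1\mid\psi]$. For $q=(x,\mathbf y)$, we have $\Delta_j(q|\psi)=H(p_\psi(x,j))$ if $j\in\mathbf y$, and $\Delta_j(q|\psi)=0$ otherwise. Posterior probabilities are martingales and $H$ is concave, so Equation 1 holds. The greedy policy is Algorithm 1.

**Algorithm 1** Maximum Entropy with Varying Experts

1. Set $\psi\leftarrow\emptyset$.
2. For $t=1$ to $l$:
   - Observe the available example-expert pairs $C_t$.
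   - Choose $(x,\mathbf y)\in C_t$ that maximizes $\sum_{j\in\mathbf y}H(p_\psi(x,j))$.
   - Ask this query and add the answers to $\psi$.

For entropy there is a potential with $A=1$.

**Lemma 10** *The function $M(q|\psi)=4^{\Delta(q|\psi)}$ is a $(\ln4,1)$-potential.*

**Proof** We first show that $4^{H(p)}$ is concave on $[0,1]$. Writing $(1-p)/p=e^{2z}$, its second derivative is

$$2\cdot4^{H(p)}\Big(2\ln^2\frac{1-p}p-\frac1{p(1-p)}\Big)=8\cdot4^{H(p)}\big(2z^2-\cosh^2z\big).$$

This is nonpositive, because $\cosh z\ge1+z^2/2\ge\sqrt2\,|z|$.

Given $\psi$, the variables $p_{\psi+q'}(x,j)$ for $j\in\mathbf y$ are independent and have means $p_\psi(x,j)$. Jensen's inequality gives

$$\mathbb E[M(q|\psi+q')\mid\psi]=\prod_{j\in\mathbf y}\mathbb E\big[4^{H(p_{\psi+q'}(x,j))}\mid\psi\big]\le M(q|\psi).$$

The second part of Equation 2 holds with equality. ■

Lemmas 7 and 10, together with Theorem 8, imply our main guarantee.

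**Theorem 11** *For independent binary labels and breadth $m$, every $\alpha$-approximate maximum entropy policy $\pi$ satisfies, for all $l$,*

$$I(\pi,l)\ge\big(1-e^{-l/(\alpha k)}\big)\Big(\mathrm{OPT}-\frac k2\log m\Big).$$

*If $\alpha=1$ and $R=\mathrm{OPT}/k>0$, then also $I(\pi,k)\ge\frac14m^{-1/R}\,\mathrm{OPT}$.*

Limited dependence among the labels can also be allowed. If they form independent groups of at most $B$ labels, we take the groups as blocks and divide $F$ by $B$. Equation 1 holds because conditioning reduces entropy on average, so Theorem 8 applies with $R/B$ in place of $R$.

### 3.2. Mutual Information Criterion

With noisy labels, one may prefer information about the classifiers themselves. Suppose that label $j$ has a parameter $W_j$, that the pairs $(W_j,\phi|_{E_j})$ are independent, and that the items of $E_j$ are independent given $W_j$. Bayesian logistic regression with one weight vector per label is an example.

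Let $F_j(\psi_j)$ be the relative entropy of the posterior of $W_j$ with respect to its prior. Then $F_{avg}$ is the mutual information between the transcript and $(W_1,\dots,W_L)$. An unobserved item $e\in E_j$ has benefit
$$H(\phi(e)\mid\psi)-H(\phi(e)\mid W_j,\psi)\in[0,1],$$
where $H$ now denotes Shannon entropy. Observing another item lowers the first term on average and leaves the average of the second unchanged. Observing $e$ makes its benefit zero. Hence Equation 1 holds, and Theorem 8 applies at every noise level.

### 3.3. Maximum Gibbs Error Criterion

This criterion selects the query for which two independent posterior samples are least likely to agree. It coincides with maximum entropy on single binary items. For query sets, however, it satisfies no analogue of Theorem 11.

**Example.** Let $k=1$, and let $1/(4p)$ be a positive integer. There are two queries, and all labels are independent. The first query contains $n$ fair labels. The second contains $n/(4p)$ labels, each positive with probability $p$. Two samples of the second agree with probability

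$$(1-2p(1-p))^{n/(4p)}>(1-2p)^{n/(4p)}\ge2^{-n}.$$

The Gibbs criterion therefore takes the first query and gains $n$ bits, although the second carries at least $\frac n4\log\frac1p$ bits. The ratio tends to zero with $p$, even though $m=2$ and the rate is arbitrarily large.

## 4. Limits on Efficient Policies

We now show that no efficient policy improves on the exponent in Theorem 11. An instance lists its queries, its budget and its breadth, and gives circuits that sample the prior and the available sets. A *polynomial-time policy* may be randomized, and chooses each query in time polynomial in the instance and the history.

A family of instances has *tractable inference* if every $p_\psi(x,j)$ can be computed in polynomial time. Our hard instances have this property, so Algorithm 1 is efficient on them.

We use two published results.

**Theorem 12**

*(a) (Arora et al., 1997; Bhattacharyya et al., 2021) Fix an integer $\Gamma\ge1$. Given $c_1,\dots,c_N,y\in\mathbb F_2^n$ and an integer $r\ge1$, it is NP-hard, and W[1]-hard with parameter $r$, to distinguish the following cases.*

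- *YES: $y$ is a sum of at most $r$ of the vectors $c_u$.*
- *NO: $y$ is not a sum of at most $\Gamma r$ of them.*

*(b) (Alon et al., 1992) In time polynomial in $n/\delta$, one can list a multiset $\mathcal Z$ of vectors in $\mathbb F_2^n$, whose size is a power of two, such that $|\mathbb E_{Z\in\mathcal Z}(-1)^{\langle c,Z\rangle}|\le\delta$ for all $c\ne0$.*

### 4.1. The Construction

Fix $\varepsilon\in(0,1)$ and a number $\eta\le\varepsilon/2$ whose reciprocal is a positive integer. Take an instance of Theorem 12(a) with $\Gamma=24/\eta^2$, an integer $R\ge1$, and an integer $m\ge(2N)^{1/\eta}$. Let $b$ be the largest multiple of $1/\eta$ with $2^{bR}\le m/2$, and set

$$a=2^b,\qquad k=a^{1-\eta},\qquad d=2/\eta,\qquad\sigma=db,\qquad h=\Gamma rb,\qquad D=h+d+4.$$

The choice of $b$ gives $m^{1/R}\le2^{1+1/\eta}a$. With $\kappa=(1-\varepsilon)2^{-1-1/\eta}$, we require

$$r\sigma\le\eta k,\qquad k/a\le\eta,\qquad\kappa a^{\varepsilon/2}\ge(D+2)\log(2k+2).\tag{5}$$

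These inequalities hold whenever $a\ge a_0(r)$, for a polynomial $a_0$ that depends only on $\varepsilon$ and $\eta$. Let $K$ be the largest power of two with $r\sigma K\le\eta k$. Let $\mathcal Z$ be the multiset of Theorem 12(b) for $\delta=2^{-\Gamma r}/(4\sigma)$, and let $\mathbb F$ be the field with $a$ elements.

**Labels.** There are $R$ independent labels, each generated as follows.

- Draw $Z_1,\dots,Z_\sigma$ independently from $\mathcal Z$. The *secret* consists of the bits $s_\beta=\langle y,Z_\beta\rangle$.
- Read the secret as the $d$ coefficients of a polynomial $g$ over $\mathbb F$ of degree less than $d$.
- Draw independent fair bits $\xi_i$ for $i\in\mathbb F$.

Every example applies one *test* to each label, and a single expert reports all $R$ results.

**Treasure examples.** The example $(i,v_1,\dots,v_R)\in\mathbb F^{R+1}$ applies the test $(i,v_j)$ to label $j$. The test $(i,v)$ returns $\xi_i$ if $g(i)=v$, and 0 otherwise.

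**Hint examples and availability.** A hint example applies the same test to all labels. The two cases of Assumption 2 make hints slow to read in different ways.

- In case (V), the hint test $(\beta,u)$ returns $\langle c_u,Z_\beta\rangle$. Each round offers the $a^R$ treasure examples with one uniformly random index $i\in\mathbb F$. Independently, with probability $1/K$, it also offers all hint examples.
- In case (F), each label has independent uniform positions $P_{\beta,u}\in\{1,\dots,K\}$. The hint test $(\beta,u,w)$ returns $\langle c_u,Z_\beta\rangle$ if $w=P_{\beta,u}$, and 0 otherwise. The pool contains all hint examples and all treasure examples whose index lies in a fixed set of $k$ field elements.

Since $Nk\le m/2$ and $a^R\le m/2$, we have $|C_t|\le N\sigma+a^R\le m$ in case (V), and $k\le|Q|=N\sigma K+ka^R\le mk$ in case (F). Thus Assumption 2 holds with breadth $m$.

Inference is tractable. Given $Z_1,\dots,Z_\sigma$, the likelihood of a label's observations is a product of easily computed factors. There is one for each index $i$, which depends only on the secret, and one for each pair $(\beta,u)$, which depends only on $Z_\beta$. To compute $\Pr[\psi_j]$, we enumerate the $a^d$ secrets and, for each, sum separately over every $Z_\beta\in\mathcal Z$ that is consistent with it. This takes polynomial time because $d$ is a constant.

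### 4.2. Analysis

**Lemma 13** *In the YES case, $\mathrm{OPT}\ge(1-\varepsilon)Rk$.*

**Proof** Write $y$ as a sum of at most $r$ vectors $c_u$. The policy first reads $\langle c_u,Z_\beta\rangle$ for these $u$ and all $\beta$, for all labels at once. In case (V) it waits for hints to be offered. In case (F) it tries all $K$ positions and takes the OR of the answers. This takes at most $r\sigma K\le\eta k$ rounds in expectation, and determines the polynomials $g_1,\dots,g_R$ of all labels.

The policy then asks the examples $(i,g_1(i),\dots,g_R(i))$, each of which gains $R$ bits if its index is new. In case (F) it can always use a new index. In case (V) the index is new with probability at least $1-k/a\ge1-\eta$, whatever the past. The total is at least $(1-\eta)^2Rk\ge(1-\varepsilon)Rk$. ■

Call a treasure test *active* if $g(i)=v$. In case (F), a hint test is active if $w=P_{\beta,u}$, and in case (V) every hint test is active. A *hit* for a label is a round in which one of its active tests is applied for the first time. Let $X_j$ be the number of hits for label $j$, and let $X=\frac1R\sum_jX_j$.

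**Lemma 14** *In both the YES and NO cases, every policy satisfies $I(\pi,k)\le R\,(\mathbb E[X]+1)\log(2k+2)$.*

**Proof** Fix the available sets and the random bits. For each label, record the rounds of its hits, an end marker, and the answers at the hits. In any other round, the test either repeats an earlier hit or returns 0. By induction on the rounds, the records determine the transcript. The rounds and the marker use $X_j+1$ symbols from an alphabet of size $k+1$, so the record of label $j$ has entropy at most $(\mathbb E[X_j]+1)\log(k+1)+\mathbb E[X_j]$. Summing over $j$ and averaging gives the claim. ■

The following lemma is proved in the Appendix.

**Lemma 15** *In the NO case, every policy satisfies $\mathbb E[X]\le D$.*

We can now state the lower bound. Call a positive integer function $R(m)$ *sublogarithmic* if it is computable in time polynomial in $m$, and $(\log m)/R(m)$ is bounded below by a computable, nondecreasing and unbounded function.

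**Theorem 16** *Fix $\varepsilon\in(0,1)$, a sublogarithmic function $R=R(m)$, and either case of Assumption 2. There is a family of instances with breadth $m$, with $R$ independent binary labels and with tractable inference, for which the following holds. If a polynomial-time policy achieves*

$$I(\pi,k)\ge m^{-(1-\varepsilon)/R}\,\mathrm{OPT}$$

*on every instance of the family with $\mathrm{OPT}\ge(1-\varepsilon)Rk$, then every problem in W[1] has a randomized fixed-parameter algorithm.*

*For constant $R$ in case (V), the family can be chosen so that the conclusion is $\mathrm{NP}\subseteq\mathrm{BPP}$.*

**Proof** Given an instance of Theorem 12(a), put $m=(2N)^{1/\eta}$ and $R=R(m)$. If $a<a_0(r)$, then $(\log m)/R$, and hence $N$, is bounded by a computable function of $r$. In that event we use exhaustive search.

Otherwise Equation 5 holds, and we build the instance of Section 4.1 in time $2^{O(\Gamma r)}\mathrm{poly}(N,n)$. We run the policy with its polynomial time limit, substituting an arbitrary available query whenever it fails to produce one.

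In the YES case, Lemma 13 and the assumed guarantee give

$$I(\pi,k)\ge(1-\varepsilon)Rk\,m^{-(1-\varepsilon)/R}\ge R\kappa a^{\varepsilon-\eta}\ge R(D+2)\log(2k+2).$$

Lemma 14 then gives $\mathbb E[X]\ge D+1$. In the NO case, Lemma 15 gives $\mathbb E[X]\le D$. A simulator that samples the hidden variables can count hits. Since $0\le X\le k$, the average of $O(k^2)$ simulations distinguishes the two cases with probability at least $2/3$.

For the last claim, replace $\mathcal Z$ by all of $\mathbb F_2^n$, which has bias zero and need not be listed. In case (V) the hint answers are linear equations, so the sums over $Z_\beta$ needed for inference can be computed by Gaussian elimination. We may assume $r\le N$. Since $R$ is constant, taking $m$ to be a sufficiently large fixed power of $2N$ ensures $a\ge a_0(r)$. The whole reduction then runs in polynomial time. ■

With $R=1$ and a fixed pool, the theorem applies to ordinary pool-based active learning with one binary label. The construction also shows that independence cannot be dropped from Theorem 11, however high the rate.

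**Corollary 17** *Let $B=B(m)$ be a polynomially bounded positive integer, computable in time polynomial in $m$. Theorem 16 also holds for $R$ independent groups of $B$ dependent labels, with the promise $\mathrm{OPT}\ge(1-\varepsilon)BRk$.*

**Proof** Replace each label by $B$ labels that share all hidden variables except the bits $\xi_i$. The bounds of Lemmas 13 and 14 are both multiplied by $B$. Inference remains tractable. The proof of Lemma 15 is unchanged, since it conditions on the bits $\xi_i$. The factor $B$ therefore cancels in the proof of Theorem 16. ■

At high rates, the usual reduction from maximum coverage, as in Krause and Guestrin (2005), shows that the leading constant is optimal.

**Proposition 18** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time policy has ratio $1-1/e+\varepsilon$ for a fixed $\varepsilon>0$, even for independent binary labels and $R\ge m$.*

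**Proof** It is NP-hard to distinguish set systems that can be covered by $k$ sets from those in which any $k$ sets cover at most a fraction $1-1/e+\varepsilon/2$ of the elements (Feige, 1998). Let $m$ be the number of sets. Use one example, $mk$ independent fair labels for each element, and one always available expert for each set. The information of a policy is then $mk$ times the expected number of covered elements, so $R\ge m$. Simulating a policy with the stated ratio distinguishes the two cases. ■

## 5. Conclusions

We showed that, for independent labels, the maximum entropy criterion competes with the optimal adaptive policy even though entropy is not adaptive submodular. Under standard complexity assumptions, its leading constant is optimal at high rates, and its exponent is essentially optimal at low integer rates. The best constant at rates proportional to $\log m$ remains open. Corollary 17 rules out an extension to arbitrarily dependent labels, and it would be interesting to know which weaker forms of dependence still admit a potential.

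## Appendix A. Proof of Lemma 15

**Proof** Fix a label $j$. Condition on the other labels, the policy's random bits, and the bits $\xi_i$ of label $j$. All hits below are hits for label $j$.

*There are few hint hits.* We claim that

$$\Pr[\text{at least }h\text{ hint hits}]\le\binom khK^{-h}.\tag{6}$$

In case (V), this is a union bound over sets of $h$ rounds in which hints are offered.

In case (F), condition also on $Z_1,\dots,Z_\sigma$, and specify the rounds of the first $h$ hint hits. This determines all queries and answers up to the last of those rounds. It therefore prescribes the values of $h$ distinct positions $P_{\beta,u}$, an event of probability at most $K^{-h}$. A union bound gives Equation 6.

We have $k/K\le2r\sigma/\eta=h/6$. The right side of Equation 6 is therefore at most $(e/6)^h\le2^{-b}=1/a$.

*A few hints say little about a secret bit.* Let $Z$ be uniform on $\mathcal Z$. Expanding the indicator of an affine subspace $V$ of codimension $\rho$ in characters gives $|\Pr[Z\in V]-2^{-\rho}|\le\delta$.

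Suppose that $V$ is defined by the values of at most $\Gamma r$ of the functionals $\langle c_u,\cdot\rangle$. In the NO case, $y$ is outside the span of these vectors, so prescribing $\langle y,Z\rangle$ raises the codimension by one. Since $2^\rho\delta\le1/(4\sigma)$, for each bit $s$ we get

$$\Pr[\langle y,Z\rangle=s\mid Z\in V]\le\frac{2^{-\rho-1}+\delta}{2^{-\rho}-\delta}\le\frac12\Big(1+\frac1\sigma\Big).\tag{7}$$

*There are few treasure hits.* Now condition on the available sets and, in case (F), on the positions, so that only $Z_1,\dots,Z_\sigma$ remain random. For a set $T$ of $d$ rounds, let $\mathcal E_T$ be the event that the first $d$ treasure hits occur in the rounds of $T$, and that fewer than $h$ hint hits have occurred by then.

Consider the following replay of the policy, which ends at the last round of $T$.

- Hint tests are answered truthfully.
- A treasure test $(i,v)$ asked in a round of $T$ is declared active, and returns $\xi_i$ from that round on.
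- Every other treasure test returns 0.

We abandon the replay if it reaches an impossible history, or if a round of $T$ does not ask a treasure test whose index differs from those already declared. On $\mathcal E_T$, the replay agrees with the actual run.

The replay consults $Z_1,\dots,Z_\sigma$ only through one linear functional at each hint hit. It is thus a decision tree whose leaves are products $V_1\times\dots\times V_\sigma$ of affine subspaces. Given a leaf, the vectors $Z_\beta$ remain independent.

Consider a leaf that meets $\mathcal E_T$. It has fewer than $h=\Gamma rb$ equations, so at least $\sigma-b$ of the subspaces $V_\beta$ are defined by at most $\Gamma r$ equations. The leaf also fixes $d$ declared pairs $(i,v)$ with distinct indices. On $\mathcal E_T$ these satisfy $g(i)=v$, which determines $g$ and hence every bit of the secret. By Equation 7,

$$\Pr[\mathcal E_T\mid\text{leaf}]\le\Big(\frac{1+1/\sigma}2\Big)^{\sigma-b}\le e\,a^{1-d}.$$

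We average over the leaves and sum over the at most $k^d$ sets $T$. The probability that some $\mathcal E_T$ occurs is at most $e\,k^da^{1-d}=e\,a^{1-\eta d}=e/a$.

Combining the two bounds, $X_j<h+d$ except with probability at most $(1+e)/a$. Since $X_j\le k\le a$ always, $\mathbb E[X_j]\le h+d+4=D$. Averaging over $j$ proves the lemma. ■
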